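# Comparing nonconvex relaxations over a union of polyhedra: the phaseless case

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive sensing, if $\ell_1$-minimization recovers all $k$-sparse vectors, then so does every concave penalty. We ask whether this order survives when the feasible set is a union of polyhedra, as in real phaseless compressive sensing. It does not, and we determine the order that replaces it. Up to ties, a penalty $g$ is always at least as good as a penalty $f$ if and only if $g$ is a limit of positive combinations of dilates of $f$. Otherwise, for arbitrarily large $k$, there is an open set of matrices with $O(k\ln(n/k))$ rows for which $f$ recovers all $k$-sparse vectors, while $g$ fails at a sparsity independent of $k$. In particular, $\ell_1$ is strictly better than $t/(t+p)$, which is strictly better than $1-e^{-t/p}$, and different powers $t^p$ are incomparable. We also characterize how the recoverable sparsity can depend on the exponent $p$, and show that a suitable design loses at most $k-1$ measurements to the missing signs. A three-dimensional example illustrates the results.

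**Keywords** Nonconvex relaxation · Sparse solution · Phaseless compressive sensing

**Mathematics Subject Classification** 90C26 · 94A12 · 42C15

## 1 Introduction

Compressive sensing (CS) seeks a sparsest solution of an underdetermined linear system. One usually replaces $\|z\|_0$ by $\sum_i f(|z_i|)$, where $f$ is linear or concave.

The preference for concave $f$ rests on a comparison theorem. Gribonval and Nielsen (2007) proved that if $\ell_1$-minimization recovers all $k$-sparse vectors from a given matrix, then every concave penalty does. They also proved that this property passes from $\ell_p$ to $\ell_q$ for $q<p$. Liu et al. (2015) gave further rules, by which a concave penalty with finite slope at zero is equivalent to $\ell_1$ for almost every null space. Tran and Webster (2019) extended the comparison to nonseparable penalties. The order can fail for a fixed support and sign pattern (Wang et al. 2011), but not for the recovery of all $k$-sparse vectors.

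You et al. (2019) placed CS and phaseless CS in one framework, that of sparse optimization over a finite union of polytopes. Extending Fung and Mangasarian (2011), Peng et al. (2015) and You et al. (2017), they showed that each instance is solved by its relaxation for small $p$. Their class of functions includes
$$f_1(t;p)=\frac{t}{t+p},\qquad f_2(t;p)=1-e^{-t/p},\qquad f_3(t;p)=t^p .$$
They end by comparing $f_1$, $f_3$ and $\ell_1$ on a phaseless example, where only $\ell_1$ fails. This raises a question: *over such a union, when is one relaxation always at least as good as another?*

For phaseless CS, Wang and Xu (2014) characterized the success of $\ell_1$-minimization. Voroninski and Xu (2016) showed that $O(k\ln(n/k))$ Gaussian measurements suffice for it, and Xia and Xu (2025) proved instance optimality of $\ell_p$-minimization. These results treat one penalty at a time, and we know of no comparison theorem in this setting. We prove the following.

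- The implications between penalties are exactly those produced by rescaling, adding and taking limits (Theorem 3.4). Every other implication fails, even with an arbitrary loss of sparsity, and it fails on open sets of matrices of full row rank (Theorem 3.3).
- The sparsity recovered by $\ell_p$-minimization can be any step function of $p$, subject to two necessary conditions (Theorem 4.2).
- If $m$ linear measurements suffice for a penalty, then $m+k-1$ magnitudes suffice (Theorem 4.3). The two-stage design of Iwen et al. (2017), from which we take the product form of our matrices, needs $2m-1$ in the real case.

Section 2 contains the definitions and a known lemma. Section 3 proves the comparison theorem. Section 4 treats particular penalties, the number of measurements and an example. Section 5 concludes.

We use the following notation. $\Sigma_k$ is the set of vectors in $\mathbb R^n$ with at most $k$ nonzero entries, and $\mathbb R^S$ is the set of vectors supported in $S$. The vector $|z|$ and the product $\epsilon\circ z$ are taken entrywise, and $z_I$ is the subvector indexed by $I$. The numbers $z_1^*\ge z_2^*\ge\cdots$ are the moduli of the entries of $z$, followed by zeros. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$.

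## 2 Preliminaries

For $\Phi\in\mathbb R^{M\times n}$ and $x\in\mathbb R^n$, consider the union of polyhedra
$$\mathbb T(\Phi,x):=\{z:|\Phi z|=|\Phi x|\}=\bigcup_{\epsilon\in\{-1,1\}^M}\{z:\Phi z=\epsilon\circ\Phi x\}.$$
The sparse optimization problem and its relaxation are
$$\min\ \|z\|_0\quad\text{s.t.}\quad z\in\mathbb T(\Phi,x),\tag{1}$$
$$\min\ f[z]:=\sum_i f(|z_i|)\quad\text{s.t.}\quad z\in\mathbb T(\Phi,x).\tag{2}$$
We impose no box, since signals of all sizes are considered. The notation $f[z]$ is used for vectors of any length.

A *penalty* is a continuous, concave, nondecreasing function $f\not\equiv0$ on $[0,\infty)$ with $f(0)=0$. Then $f(t)/t$ is positive and nonincreasing, so that
$$f[z+w]\le f[z]+f[w],\qquad \min\{1,c\}f(t)\le f(ct)\le\max\{1,c\}f(t)\quad(c>0).\tag{3}$$

**Definition 2.1** The penalty $f$ *recovers* $x$ if $f[z]>f[x]$ for all $z\in\mathbb T(\Phi,x)\setminus\{\pm x\}$. It *misses* $x$ if $f[z]<f[x]$ for some $z\in\mathbb T(\Phi,x)$. The matrix $\Phi$ is *$f$-exact of order $k$* if $f$ recovers every $x\in\Sigma_k$. A matrix $A$ is *linearly $f$-exact of order $k$* if $f[z]>f[x]$ whenever $x\in\Sigma_k$, $Az=Ax$ and $z\ne x$.

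**Remark 2.1** If $\Phi$ is $f$-exact of order $k$ for some $f$, then
$$\mathbb T(\Phi,x)\cap\Sigma_k=\{\pm x\}\quad\text{for all }x\in\Sigma_k,\tag{4}$$
because any other point $z$ of this set would satisfy both $f[z]>f[x]$ and $f[x]>f[z]$. Thus $\pm x$ are the only solutions of (1). If another penalty misses $x$, no solution of its relaxation solves (1).

**Definition 2.2** For a nonempty set $\mathcal S$ of penalties, $\mathcal C(\mathcal S)$ is the closure, in the topology of pointwise convergence on $(0,\infty)$, of the set of finite sums $\sum_i a_if_i(c_it)$ with $a_i\ge0$, $c_i>0$ and $f_i\in\mathcal S$.

Call $h\in\mathbb R^n$ *$K$-spread* if $\|h_I\|_1<\|h_{I^c}\|_1$ whenever $\#I\le K$. Such vectors form an open cone disjoint from $\Sigma_K$. A matrix has the *null space property of order $K$* if all nonzero vectors in its kernel are $K$-spread. For $1\le K\le n$ such a matrix exists with
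$$m\le C_0K\ln(en/K)\tag{5}$$
rows, where $C_0$ is an absolute constant (Foucart and Rauhut 2013, Chapters 4 and 9).

**Lemma 2.1** (Gribonval and Nielsen 2007) *If $h$ is $K$-spread and $w\in\Sigma_K$, then $f[w+h]>f[w]$ for every penalty $f$.*

**Proof** Let $I$ index the $K$ largest entries of $|h|$, and put $t=h_K^*>0$. Then
$$f[h_I]\le\frac{f(t)}t\|h_I\|_1<\frac{f(t)}t\|h_{I^c}\|_1\le f[h_{I^c}].$$
Hence $f[h_J]<f[h_{J^c}]$ for the support $J$ of $w$ as well. By (3), $f[w+h]\ge f[w]-f[h_J]+f[h_{J^c}]>f[w]$. □

## 3 Relationship between the exactness of two relaxations

We first show that the pieces of $\mathbb T(\Phi,x)$ can be prescribed for all sparse $x$ at once. The next lemma applies the pigeonhole argument of Balan et al. (2006) in several quotient spaces.

**Lemma 3.1** *Let $B_0,\dots,B_N\in\mathbb R^{m\times d}$. Suppose that $[B_0,\dots,B_N]$ has independent columns, and let $E$ be its range. There is a matrix $G$ with $2^N(2m-1)$ rows such that:*

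(i) *$\mathbb T(G,y)=\{\pm y\}$ for $y\notin E$;*

(ii) *$\mathbb T(G,B_0\xi)=\{\pm B_j\xi:0\le j\le N\}$ for $\xi\in\mathbb R^d$;*

(iii) *if $y\notin E$ or $y=B_0\xi\neq0$, then the rows of $G$ not orthogonal to $y$ span $\mathbb R^m$.*

**Proof** For each sign vector $\tau=(\tau_0,\dots,\tau_N)$ with $\tau_0=1$, put
$$W_\tau=\Big\{\sum_jB_j\xi_j:\ \sum_j\tau_j\xi_j=0\Big\}\subseteq E .$$
Changing one sign at a time shows that $\bigcap_\tau W_\tau=\{0\}$. Take $2m-1$ vectors, any $m$ of which span $\mathbb R^m$. Their orthogonal projections onto $W_\tau^\perp$ form the rows of a matrix $G_\tau$. Let $G$ consist of all the blocks $G_\tau$.

If $|G_\tau y'|=|G_\tau y|$, each row is orthogonal to $y'-y$ or to $y'+y$, and at least $m$ rows are orthogonal to the same one. Therefore $y'\in\mathbb T(G,y)$ if and only if
$$y'-y\in W_\tau\ \text{ or }\ y'+y\in W_\tau\qquad\text{for every }\tau.\tag{6}$$

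(i) One of $y'\pm y$ lies outside $E$. By (6), the other lies in every $W_\tau$ and so vanishes.

(ii) Here (6) says that $y'=\sum_jB_j\xi_j$, with all the sums $\pm\xi_0\pm\dots\pm\xi_N$ in $\{\pm\xi\}$. If two of the $\xi_j$ were nonzero, these sums would take at least three values. Hence $y'=\pm B_j\xi$ for some $j$. Conversely, these vectors satisfy (6).

(iii) The vector $y$ lies in no $W_\tau$. So at most $m-1$ rows of $G_\tau$ are orthogonal to $y$, and the others span $W_\tau^\perp$. These subspaces add up to $\mathbb R^m$. □

Now fix $1\le d\le k$ and linear maps $L_j:\mathbb R^d\to\mathbb R^{n_j}$, $1\le j\le N$, such that
$$\|L_jx\|_0>k\quad\text{for all }x\ne0.\tag{7}$$
Let $L_0$ be the identity of $\mathbb R^d$, let $K=k+d+\sum_jn_j$, and let $n\ge K$. Regard $\mathbb R^d,\mathbb R^{n_1},\dots,\mathbb R^{n_N}$ as disjoint blocks of coordinates of $\mathbb R^n$. Take $A\in\mathbb R^{m\times n}$ with the null space property of order $K$. Since $\ker A\cap\Sigma_K=\{0\}$, Lemma 3.1 applies to $B_j=AL_j$. Put $\Phi_0=GA$.

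**Theorem 3.1** *For $x\in\Sigma_k$,*
$$\mathbb T(\Phi_0,x)=\begin{cases}\{\pm x\}+\ker A,&x\notin\mathbb R^d,\\ \{\pm L_jx:0\le j\le N\}+\ker A,&x\in\mathbb R^d.\end{cases}$$
*Hence every penalty $f$ recovers every $x\in\Sigma_k\setminus\mathbb R^d$. It recovers a nonzero $x\in\mathbb R^d$ if and only if $f[L_jx]>f[x]$ for all $j\ge1$.*

**Proof** Suppose $x\in\Sigma_k$ and $Ax=\sum_jB_j\xi_j\in E$. Then $x-\sum_jL_j\xi_j\in\ker A\cap\Sigma_K$, so $x=\sum_jL_j\xi_j$. The blocks are disjoint, so (7) forces $x\in\mathbb R^d$. The formula now follows from Lemma 3.1(i) and (ii). Each piece has the form $w+\ker A$ with $w\in\Sigma_K$, and by Lemma 2.1 the point $w$ is the unique minimizer of $f[\cdot]$ on it. □

A small perturbation can give $\Phi_0$ full row rank, and then all $2^M$ pieces are nonempty. The next theorem shows that exactness nevertheless persists.

**Theorem 3.2** *For each $\gamma>0$ there is an open neighborhood $\mathcal U$ of $\Phi_0$ with the following property. Every $\Phi\in\mathcal U$ is $f$-exact of order $k$ for every penalty $f$ satisfying*
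$$f[L_jx]\ge(1+\gamma)\big(f[x]+kf(\gamma\|x\|_\infty)\big)\qquad(x\in\mathbb R^d,\ 1\le j\le N).\tag{8}$$

**Proof** Suppose not. Then there are matrices $\Phi^\nu\to\Phi_0$, penalties $f_\nu$ satisfying (8), and vectors $x^\nu\in\Sigma_k$ and $z^\nu\in\mathbb T(\Phi^\nu,x^\nu)\setminus\{\pm x^\nu\}$ with
$$f_\nu[z^\nu]\le f_\nu[x^\nu].\tag{9}$$
Condition (8) is preserved when $f(t)$ is replaced by $f(ct)$, so we may assume $\|x^\nu\|_2+\|z^\nu\|_2=1$. Along a subsequence, $(x^\nu,z^\nu)\to(x,z)$ and $\Phi^\nu z^\nu=\epsilon\circ\Phi^\nu x^\nu$ for a fixed $\epsilon$. Then $x\in\Sigma_k$ and $z\in\mathbb T(\Phi_0,x)$. After changing the signs of $z^\nu$ and $\epsilon$ if necessary, Theorem 3.1 gives $z=w+h$ with $h\in\ker A$, in one of two cases.

*Case 1: $w=x$.* Put $h^\nu=z^\nu-x^\nu\ne0$. If $h\neq0$, then $h^\nu\to h$ is $K$-spread for large $\nu$.

If $h=0$, then $z=x\ne0$, so $\epsilon_i=1$ on $I=\{i:(GAx)_i\ne0\}$. Thus $(\Phi^\nu h^\nu)_I=0$. A limit point $\bar h$ of $h^\nu/\|h^\nu\|_2$ satisfies $(GA\bar h)_I=0$, and Lemma 3.1(iii) gives $A\bar h=0$. So again some $h^\nu$ is $K$-spread.

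In both situations Lemma 2.1 contradicts (9).

*Case 2: $w=L_jx$ with $j\ge1$ and $0\ne x\in\mathbb R^d$.* Choose $\eta\in(0,1)$ with $(1-\eta)(1+\gamma)>1+\eta$, and let $\nu$ be large. If $h\ne0$, then $z^\nu-w$ is $K$-spread. If $h=0$, then $|z^\nu|\ge(1-\eta)|w|$. By Lemma 2.1 or by (3), respectively,
$$f_\nu[z^\nu]\ge(1-\eta)f_\nu[w].$$
On the support of $x$ we have $|x^\nu|\le(1+\eta)|x|$. Outside it, $x^\nu$ has at most $k$ nonzero entries, each of modulus at most $\gamma\|x\|_\infty$. By (3) and (8),
$$f_\nu[x^\nu]\le(1+\eta)\big(f_\nu[x]+kf_\nu(\gamma\|x\|_\infty)\big)<(1-\eta)f_\nu[w].$$
This contradicts (9). □

We say that $\xi\in\mathbb R^d$ *separates* a penalty $g$ from $\mathcal S$ if there are $\gamma>0$ and a vector $\zeta$, of any length, such that
$$g[\zeta]<g[\xi],\qquad f[c\zeta]\ge(1+\gamma)f[c\xi]\quad(f\in\mathcal S,\ c>0).\tag{10}$$
Such vectors come from the duality argument used for integral stochastic orders (Müller 1997).

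**Lemma 3.2** *If a penalty $g$ is not in $\mathcal C(\mathcal S)$, then some vector separates $g$ from $\mathcal S$.*

**Proof** A continuous linear functional for the pointwise topology is a finite combination of evaluations. By the Hahn–Banach theorem, there are $t_1,\dots,t_r>0$ and real numbers $\mu_i$ with
$$\sum_i\mu_ig(t_i)<0\le\sum_i\mu_if(ct_i)\qquad(f\in\mathcal S,\ c>0).$$
Choose rationals $\mu_i'>\mu_i$ for which the first inequality still holds. Multiplying $\mu$ and $\mu'$ by a common denominator, we may take the $\mu_i'$ to be integers. Put $\mu_i'$ copies of $t_i$ in $\zeta$ when $\mu_i'>0$, and $-\mu_i'$ copies in $\xi$ when $\mu_i'<0$. Then $g[\zeta]<g[\xi]$, and
$$f[c\zeta]-f[c\xi]\ge\sum_i(\mu_i'-\mu_i)f(ct_i)\ge\gamma f[c\xi]$$
with $\gamma=\min_i(\mu_i'-\mu_i)/\max_i|\mu_i'|$. □

We can now prove the two main results.

**Theorem 3.3** *Let $\mathbb K\subset\mathbb R^d$ be a nonempty compact set of vectors that separate $g$ from $\mathcal S$. There is a constant $C$ such that, for all $k\ge d$ and $n\ge Ck$, there are $M\le Ck\ln(en/k)$ and a nonempty open set of $M\times n$ matrices $\Phi$ of full row rank for which*

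(i) *$\Phi$ is $f$-exact of order $k$ for every $f\in\mathcal S$;*

(ii) *$g$ misses every $x\in\mathbb K$.*

**Proof** For $\xi\in\mathbb K$ take $\zeta$ and $\gamma\le1$ as in (10), and note that $\xi\neq0$. Define
$$\lambda(x)=\xi^\top x/\|\xi\|_2^2,\qquad r(x)=x-\lambda(x)\xi,\tag{11}$$
and put $L'x=(\lambda(x)\zeta,\,r(x),\,r(x))$. By (10) and (3), every $f\in\mathcal S$ satisfies
$$f[L'x]\ge(1+\gamma)f[\lambda(x)\xi]+2f[r(x)]\ge(1+\gamma)f[x].$$
The open set $\{x:g[L'x]<g[x]\}$ contains $\xi$. Finitely many such sets cover $\mathbb K$. Let $L_1',\dots,L_N'$ be the corresponding maps, which do not depend on $k$ or $n$.

Put $L_jx=(L_j'x,\theta x,\dots,\theta x)$, with $2k$ copies of $\theta x$. By compactness we can choose $\theta>0$ so small that
$$\min_{j\ge1} g[L_jx]<g[x]\qquad(x\in\mathbb K).\tag{12}$$
Condition (7) holds. Condition (8) holds for all $f\in\mathcal S$ if its constant is taken to be the minimum of $\theta$ and the $N$ values of $\gamma$.

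Build $\Phi_0$ from a matrix $A$ satisfying (5), and let $\mathcal U$ be given by Theorem 3.2. We have $k\le K\le C_1k$ with $C_1$ independent of $k$ and $n$. Hence $M\le2^{N+1}C_0C_1k\ln(en/k)$, and $M+K\le n$ once $n/k$ is large enough.

Choose a set $J$ of $M$ coordinates outside the blocks, and put $\Phi_\delta z=\Phi_0z+\delta z_J$. The columns of $\Phi_\delta$ indexed by $J$ are independent for all but finitely many $\delta$. Fix such a $\delta$ with $\Phi_\delta\in\mathcal U$. Every $\Phi$ near $\Phi_\delta$ has full row rank and satisfies (i).

Since $\Phi_\delta=\Phi_0$ on the blocks, for each $x\in\mathbb K$ and each $j$ there is $\epsilon$ with $\Phi_\delta L_jx=\epsilon\circ\Phi_\delta x$. The point
$$z=L_jx+\Phi^\top(\Phi\Phi^\top)^{-1}(\epsilon\circ\Phi x-\Phi L_jx)$$
lies in $\mathbb T(\Phi,x)$. It tends to $L_jx$ as $\Phi\to\Phi_\delta$, uniformly on $\mathbb K$. By (12) and compactness, (ii) holds for all $\Phi$ near $\Phi_\delta$. □

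**Theorem 3.4** *For a penalty $g$ and a nonempty set $\mathcal S$ of penalties, the following are equivalent.*

(a) *$g\in\mathcal C(\mathcal S)$.*

(b) *Whenever a matrix is $f$-exact of order $k$ for all $f\in\mathcal S$, the penalty $g$ misses no vector of $\Sigma_k$.*

(c) *For every $d$ there is $k\ge d$ such that, whenever a matrix of full row rank is $f$-exact of order $k$ for all $f\in\mathcal S$, the penalty $g$ misses no vector of $\Sigma_d$.*

*Moreover, if $g(t)=\int_{(0,\infty)} f(ct)\,d\mu(c)$ for a positive measure $\mu$, then $f$-exactness implies $g$-exactness of the same order.*

**Proof** Let $\Phi$ be $f$-exact of order $k$, let $x\in\Sigma_k$, and let $z\in\mathbb T(\Phi,x)\setminus\{\pm x\}$. Since $cz\in\mathbb T(\Phi,cx)$, we have $f[cz]>f[cx]$ for all $c>0$. Integration gives the last assertion. Taking positive combinations and limits gives $g[z]\ge g[x]$ under the hypotheses of (a) and (b), so (a) implies (b).

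Clearly (b) implies (c). If (a) fails, Lemma 3.2 gives a separating vector $\xi\in\mathbb R^d$. Theorem 3.3 with $\mathbb K=\{\xi\}$ shows that (c) fails for this $d$. □

## 4 Several important consequences

### 4.1 The standard penalties

Write $f\preceq g$ if $g\in\mathcal C(\{f\})$. By Theorem 3.4, this means that $g$ is at least as good as $f$ for every matrix, up to ties. Write $f\prec g$ if, in addition, $g\preceq f$ fails.

**Theorem 4.1** *For all $p,p'>0$ and $0<q\le1$,*
$$1-e^{-t/p}\ \prec\ \frac t{t+p'}\ \prec\ \ln(1+t)\ \prec\ t^q .$$
*Different powers are incomparable. Every nonlinear penalty with $f'(0+)<\infty$ satisfies $f\prec t$.*

**Proof** The order is unaffected by dilation, so let $p=p'=1$. The relations $\preceq$ follow from $t=\lim_{c\downarrow0}f(ct)/(cf'(0+))$ and the classical formulas
$$\frac t{1+t}=\int_0^\infty(1-e^{-ct})e^{-c}\,dc,\qquad \ln(1+t)=\int_0^1\frac{ct}{1+ct}\,\frac{dc}c,$$
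$$t^q=C_q\int_0^\infty\ln(1+ct)\,\frac{dc}{c^{1+q}}\qquad(0<q<1),$$
where $C_q>0$. The remaining claims follow from three observations.

- $\mathcal C(\{t^q\})$ contains only multiples of $t^q$.
- For $g(t)=\ln(1+ct)$, the function $g(e^s)$ is convex in $s$. This property passes to the closed cone, and $t/(1+t)$ lacks it.
- For $g(t)=ct/(1+ct)$, the function $t\,(g(2t)-g(t))=ct^2/((1+ct)(1+2ct))$ is nondecreasing. This property passes to the closed cone, and $1-e^{-t}$ lacks it. □

Thus $f_1$, $f_2$ and $\ell_1$, which are equivalent in CS for almost every null space, are strictly ordered in phaseless CS, with the convex penalty on top. This is consistent with You et al. (2019), where $p$ is chosen after the instance.

The failure can involve nearly all directions on a given support.

**Corollary 4.1** *Let $g$ be a strictly concave penalty, and let $\mathbb K\subset\mathbb R^d$ be any nonempty compact set of vectors with at least two nonzero entries. Then the conclusion of Theorem 3.3 holds with $\mathcal S=\{t\}$. That is, $\ell_1$-minimization recovers all of $\Sigma_k$, while $g$ misses all of $\mathbb K$.*

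**Proof** For $\xi\in\mathbb K$, strict concavity gives $g(\|\xi\|_1)<g[\xi]$. So (10) holds with the scalar $\zeta=(1+\gamma)\|\xi\|_1$ and small $\gamma$. □

### 4.2 Dependence on the exponent

Let $\kappa_p(\Phi)$ be the largest $k\in\{0,\dots,n\}$ for which $\Phi$ is $t^p$-exact of order $k$. Its linear counterpart is nonincreasing in $p$. We first make the constant $p^*$ of You et al. (2017) uniform in the signal; for the linear analogue see Foucart and Lai (2009).

**Proposition 4.1** *If (4) holds, there is $p^*>0$ such that $\kappa_p(\Phi)\ge k$ for $0<p<p^*$.*

**Proof** We may assume $1\le k<n$. Fix $\epsilon$ and index sets $S,S'$ of size $k$, and consider the space
$$W=\{(x,z):x\in\mathbb R^S,\ \Phi z=\epsilon\circ\Phi x\}.$$
By (4), its subspace on which $z\in\mathbb R^{S'}$ lies in $\{z=x\}\cup\{z=-x\}$. It therefore lies in $\{z=\sigma x\}$ for a single sign $\sigma$. So on $W$ the vector $z-\sigma x$ is a linear function of $z_{S'^c}$. There are finitely many triples $(\epsilon,S,S')$, so there is $C>0$ with
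$$\min_{\sigma=\pm1}\|z-\sigma x\|_\infty\le Cz^*_{k+1}\qquad(x\in\Sigma_k,\ z\in\mathbb T(\Phi,x)).$$
If $z\ne\pm x$, then $t=z_{k+1}^*>0$. For $i\le k$ we have $x_i^*\le z_i^*+Ct$ and $z_i^*\ge t$. Concavity gives $(x_i^*)^p-(z_i^*)^p\le((1+C)^p-1)t^p$. Therefore
$$\|z\|_p^p-\|x\|_p^p\ge t^p\big(1-k((1+C)^p-1)\big),$$
which is positive for $p<\ln(1+1/k)/\ln(1+C)$. □

**Theorem 4.2** *A function $\kappa$ on $(0,1]$ agrees outside a finite set with $p\mapsto\kappa_p(\Phi)$ for some matrix $\Phi$ if and only if there are points $0=a_0<\dots<a_{R+1}=1$ and integers $k_0,\dots,k_R\ge0$ such that $\kappa=k_j$ on $(a_j,a_{j+1})$ and*

(i) *$k_0=\max_jk_j$;*

(ii) *$k_j=0$ implies $k_{j+1}=0$, for $j<R$.*

**Proof** *Necessity.* Wilkie (1996) proved that every subset of $\mathbb R$ definable by a first-order formula in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. This applies to each set $\{p:\kappa_p(\Phi)\ge k\}$, so we have a step function. Remark 2.1 and Proposition 4.1 give (i). If $x\in\Sigma_1$, $q<p$ and $\|z\|_p>\|x\|_p$, then $\|z\|_q\ge\|z\|_p>\|x\|_q$. This gives (ii).

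*Sufficiency.* If $k_0=0$, take $\Phi=0$. Otherwise we apply Theorem 3.1 with $d=k=k_0$.

One of our maps is $x\mapsto(x,\dots,x)$, with $k+1$ copies. It satisfies (7) and strictly increases $\|x\|_p$ for $x\neq0$. It also places a vector with $k+1$ nonzero entries in $\mathbb T(\Phi_0,e_1)$. By Remark 2.1, $\kappa_p(\Phi_0)\le k$ for all $p$.

We add one map for each $j$ with $k_j<k$. Put $s=k_j+1$, $a=a_j>0$ and $b=a_{j+1}$. Let $P_j=[a,b]$ if $s\ge2$, and $P_j=[a,1]$ if $s=1$. We claim that some $\zeta$ with $\|\zeta\|_0>k$ satisfies
$$\|\zeta\|_p^p\le s\iff p\in P_j\qquad(0<p\le1).\tag{13}$$
For $s=1$, take $k+1$ entries equal to $(k+1)^{-1/a}$. For $s\ge2$, the continuous function
$$\theta\mapsto\big(s-(k+1)\theta^a\big)^{1/a}-\big(s-(k+1)\theta^b\big)^{1/b}$$
is positive at $0$ and negative at $(s/(k+1))^{1/a}<1$. At a zero $\theta$ between these points, let $\alpha$ be the common value of its two terms. Take $\zeta=(\alpha,\theta,\dots,\theta)$ with $k+1$ copies of $\theta$. Then $\|\zeta\|_p^p$ is strictly convex in $p$ and equals $s$ at $a$ and $b$. This proves (13).

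Let $\xi\in\mathbb R^k$ consist of $s$ ones followed by zeros. With $\lambda$ and $r$ as in (11), define
$$L_jx=(\lambda(x)\zeta,\,r(x),\dots,r(x)),$$
with $k+1$ copies of $r(x)$. Then (7) holds, and
$$\|L_jx\|_p^p=|\lambda(x)|^p\|\zeta\|_p^p+(k+1)\|r(x)\|_p^p,\qquad \|x\|_p^p\le s|\lambda(x)|^p+\|r(x)\|_p^p .$$
We draw three conclusions.

- If $p\notin P_j$, then $\|L_jx\|_p>\|x\|_p$ for all $x\neq0$.
- If $p\in P_j$, then the $s$-sparse vector $\xi$ is not recovered.
- If $0<\|x\|_0<s$, then $\|L_jx\|_p>\|x\|_p$ for every $p$. This is clear when $\lambda(x)=0$. Otherwise, $x$ vanishes at some $i\le s$, so $|r(x)_i|=|\lambda(x)|$ and $\|x\|_p^p\le(k+1)\|r(x)\|_p^p<\|L_jx\|_p^p$.

A point of $(a_j,a_{j+1})$ lies in $P_i$ with $i\ne j$ only if $i<j$ and $k_i=0$. In that case $k_j=0$ by (ii). Theorem 3.1 therefore gives $\kappa_p(\Phi_0)=k_j$ on every interval $(a_j,a_{j+1})$. □

### 4.3 The number of measurements

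Although the linear order fails for a given matrix, it nearly survives for the best matrix. For $1\le k\le n$, let $m_f(n,k)$ be the least number of rows of a linearly $f$-exact matrix of order $k$ with $n$ columns. Let $M_f(n,k)$ be the same number for $f$-exact matrices.

It is known that $m+1$ magnitudes determine almost every vector of $\mathbb R^m$ up to sign (Fickus et al. 2014). The next theorem allows no exceptional sparse signals.

**Theorem 4.3** *Suppose that any $k$ columns of $A\in\mathbb R^{m\times n}$ are independent. There is $G\in\mathbb R^{(m+k-1)\times m}$ such that $GA$ is $f$-exact of order $k$ for every $f$ for which $A$ is linearly $f$-exact of order $k$. Consequently, for every penalty,*
$$m_f(n,k)\le M_f(n,k)\le m_f(n,k)+k-1.\tag{14}$$

**Proof** Put $M=m+k-1$. Call $\epsilon\in\{-1,1\}^M$ *balanced* if each sign occurs at most $m-1$ times. We shall choose $G$ with any $m$ rows independent.

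Let $0\ne x\in\Sigma_k$ and $GAz=\epsilon\circ GAx$. If $\epsilon$ is not balanced, then $Az=\pm Ax$, and linear exactness applies. It suffices to arrange that
$$z^*_{k+1}\ge\|x\|_\infty\quad\text{whenever }\epsilon\text{ is balanced},\tag{15}$$
since then $f[z]\ge(k+1)f(\|x\|_\infty)>f[x]$.

For $m=k$ no $\epsilon$ is balanced, so let $m>k$. After a change of basis of $\mathbb R^m$, we may assume $e_m\notin A\Sigma_k$. Let $A'$ be $A$ without its last row. Any $k$ columns of $A'$ are independent.

For $G'\in\mathbb R^{M\times(m-1)}$, a balanced $\epsilon$ and $\#S=k$, consider
$$\mathbb R^{m-1}\times\mathbb R^S\to\mathbb R^M,\qquad(y,x)\mapsto G'y-\epsilon\circ G'A'x.\tag{16}$$
Both spaces have dimension $M$, and the determinant is a polynomial in $G'$. To see that it is nonzero, let $m_\pm$ count the signs $\pm$ in $\epsilon$, and write
$$\mathbb R^{m-1}=A'\mathbb R^S\oplus U_+\oplus U_-,\qquad\dim U_\pm=m-1-m_\pm .$$
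Let the rows of $G'$ with sign $\pm$ form a basis of $U_\pm^\perp$. A kernel element then satisfies $y-A'x\in U_+$ and $y+A'x\in U_-$, which forces $x=0$ and $y=0$.

We can thus fix a matrix $[G',v]$ with any $m$ rows independent, for which all the maps (16) are invertible. Put $G=[G',\delta v]$ with $\delta>0$.

Suppose that $GAz=\epsilon\circ GAx$ with $\epsilon$ balanced, and write $Az=(y,t)$. The image of $(y,x)$ under (16) is $\delta\big((Ax)_m\,\epsilon\circ v-tv\big)$. Hence
$$\max\{\|y\|_\infty,\|x\|_\infty\}\le C\delta(|t|+\|x\|_\infty),$$
with $C$ depending only on $A$, $G'$ and $v$. For $C\delta\le1/2$, the left side is therefore at most $2C\delta|t|$.

Let $\rho>0$ be the $\ell_\infty$-distance from $e_m$ to $A\Sigma_k$, and let $\|A\|$ be the $\ell_\infty$ operator norm. Then
$$\|A\|\,z_{k+1}^*\ge\operatorname{dist}_\infty(Az,A\Sigma_k)\ge(\rho-2C\delta)|t|.$$
For small $\delta$ this yields $z_{k+1}^*\ge2C\delta|t|\ge\|x\|_\infty$, which is (15).

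Any $k$ columns of an exact or linearly exact matrix of order $k$ are independent, since otherwise $0$ would be feasible for a nonzero $x\in\Sigma_k$. This gives the upper bound in (14). It also excludes $\Phi(-x)=\Phi x$ for such $x$. So exactness implies linear exactness, which gives the lower bound. □

**Remark 4.1** Both bounds in (14) are attained. For $n=k$ we have $m_f=n$ and $M_f=2n-1$ (Balan et al. 2006). For $n\ge2k$, a generic matrix with $2k$ rows satisfies (4) (Wang and Xu 2014). Proposition 4.1 then gives $M_f=m_f=2k$ for $f=t^p$ with small $p$.

For fixed $p$, Foucart et al. (2010) proved $m_{t^p}\ge c_1pk\ln(n/(c_2k))$ with absolute constants $c_1,c_2>0$. Hence $M_{t^p}/m_{t^p}\to1$ as $n/k\to\infty$. Lemma 2.1 and (14) also give $M_f\le M_{\ell_1}+k-1$ for every penalty $f$.

We close with an example that can be checked by hand.

**Example 4.1** Let
$$\Phi=\begin{pmatrix}1&-1&0\\49&0&-26\\0&49&-26\\49&0&24\\0&49&24\end{pmatrix}.$$
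In the coordinates $u_0=x_1-x_2$, $u_1=49x_1-26x_3$ and $u_2=49x_1+24x_3$, the rows are $u_0$, $u_1$, $u_1-49u_0$, $u_2$ and $u_2-49u_0$. So $|\Phi x|$ determines $u_0^2$, $u_0u_1$ and $u_0u_2$. It follows that $\mathbb T(\Phi,x)=\{\pm x\}$ unless $x_1=x_2$.

If $x_1=x_2$, the signs of $u_1$ and $u_2$ are free. Up to scaling, only two vectors of $\Sigma_2$ are affected, and their feasible sets are
$$\{\pm(25,25,0),\ \pm(1,1,49)\},\qquad\{\pm(0,0,1225),\ \pm(624,624,-49)\}.$$
The signal $(0,0,1225)$ is recovered for every $p\le1$, because $1297>1225$. The signal $(25,25,0)$ is recovered exactly when $2\cdot25^p<2+49^p$. Therefore
$$\kappa_{1/4}(\Phi)=2,\qquad\kappa_{1/2}(\Phi)=1,\qquad\kappa_1(\Phi)=2.$$
Moreover, for every $p>0$, both $f_1(\cdot;p)$ and $f_2(\cdot;p)$ miss $(p,p,0)$. At the feasible point $\frac p{25}(1,1,49)$, the first has value $\frac2{26}+\frac{49}{74}<1$. The second has value less than $1.08<2(1-e^{-1})$.

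## 5 Conclusions

We determined, up to ties, when the exactness of one concave relaxation implies that of another in real phaseless CS. Only rescaling, adding and taking limits produce such implications. A smaller exponent or a more concave penalty therefore gives no guarantee of better recovery from a given matrix. With a suitably designed matrix, however, the missing signs cost at most $k-1$ measurements for any penalty.

The matrices in Theorem 3.3 fill open sets, but we have not shown that they are typical. Whether a reversal occurs with high probability for Gaussian matrices, and what happens in the complex case, are left open.
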